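# Every Margin-Based Election System That Respects Dominance Computationally Resists Constructive Bribery, Voter Addition, and Voter Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

An election system is *margin-based* if its winners depend only on the margins of the head-to-head contests. A candidate *dominates* another if its margin against every candidate is strictly larger. We prove that every margin-based system that always has a winner and never elects a dominated candidate is NP-hard, under polynomial-time Turing reductions, for constructive bribery and for constructive control by adding or by deleting voters. This holds for unweighted, unpriced voters, rational or irrational, in both the unique-winner and the nonunique-winner model. Neither neutrality nor Condorcet consistency is assumed.

The theorem covers Borda, Copeland, Llull, and maximin elections, and every Pareto-optimal system that always has a winner and depends only on the majority graph. In the unique-winner model, the same hardness holds for every neutral, unanimous, margin-based system under which a unique winner remains one when ranked higher.

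All these results follow from one theorem about goals of attacks. Its reduction knows almost nothing about the system it is given, and uses misleading oracle answers to locate a hard instance.

## 1 Introduction

### 1.1 Head-to-Head Elections

The systems of Llull, Borda, and Copeland disagree about who should win, but they use the same data: for each pair of candidates, the margin by which one defeats the other. So do the maximin, Kemeny, and Schulze systems and the tournament solutions.

Faliszewski, Hemaspaandra, Hemaspaandra, and Rothe [FHHR08] proved that Llull and Copeland elections resist bribery and most types of control. They suggested that their "UV technique" might help with bribery in other head-to-head systems. They closed by asking for single results that explain, for broad families of systems, what makes control easy or hard. We give such a result for margin-based systems and the three basic constructive attacks on the electorate.

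### 1.2 Earlier Work

Control was introduced by Bartholdi, Tovey, and Trick [BTT92], and bribery by Faliszewski, Hemaspaandra, and Hemaspaandra [FHH09]. Hardness for head-to-head systems has mostly been established one system at a time. Examples include Borda [BFH+08], Copeland [FHHR08], maximin [FHH11], Schulze and ranked pairs [PX12], and the uncovered set [BS13].

The closest general theorems are of two kinds. There are dichotomies for pure scoring rules, for adding voters [HHS14] and for deleting voters and bribery [HS16]. There is also the theorem that adding or deleting *weighted* voters is NP-hard for every Condorcet-consistent system [FHH15]. Its proof encodes Partition in the weights, so it does not apply to unweighted voters.

### 1.3 Outline of Our Results

Our main result, Theorem 3.1, concerns *goals*, which are sets of margin matrices that an attacker wants to reach on behalf of a candidate $p$. We assume only that the goal contains a particular election in which everyone ranks $p$ first, and that it contains no election in which a quarter of the other candidates dominate $p$. Reaching such a goal by bribing, adding, or deleting voters is then NP-hard under Turing reductions. Section 4 derives the consequences stated in the abstract, and one for ranking methods.

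A conventional reduction builds an election in which $p$ narrowly wins if an exact cover exists and narrowly loses otherwise. Here we do not know where the boundary between winning and losing lies, and between our two assumptions the goal can be arbitrary.

We therefore maintain a margin matrix from which $p$ can succeed. Around it we build an instance that is certainly positive if an exact cover exists. If the oracle answers yes, we extract either a cover or a new matrix from which $p$ can succeed. The new matrix is closer, in a measurable sense, to having many candidates dominate $p$. This can happen only polynomially often.

Several ingredients come from elsewhere:

- Dominance is a strict form of the weighted covering relation of Dutta and Laslier [DL99].
- Our padding votes come from McGarvey's construction [McG53], and Lemma 3.4 is an adaptive version of the UV technique [FHHR08].
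- The potential uses exponential weights, as in repeated games [FS99].
- Making progress by steps that are neutral to first order is familiar from discrepancy theory [LM15].

### 1.4 Organization

Section 2 gives the definitions, and Section 3 proves the main theorem. Section 4 applies it to election systems and discusses its limits. Section 5 lists open problems.

## 2 Preliminaries

### 2.1 Elections and Dominance

An election consists of a candidate set $C$ and a collection $V$ of votes. A *rational* vote is a linear order on $C$. An *irrational* vote may orient each pair of candidates arbitrarily.

The matrix $M(V)$ has as its $(x,y)$ entry the number of votes preferring $x$ to $y$ minus the number preferring $y$ to $x$. We identify a vote with its own matrix, so $M(V)$ is the sum of the votes. A *margin matrix* is a skew-symmetric integer matrix whose off-diagonal entries all have the same parity. We write $\|H\|$ for the largest absolute value of an entry of $H$.

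An election system maps elections to sets of winners. It is *margin-based* if the winners depend only on $C$ and $M(V)$. It is *majoritarian* if they depend only on $C$ and the signs of the margins.

**Definition 2.1.** Candidate $q$ *dominates* candidate $p$ in $M$ if $M[q,x]>M[p,x]$ for every $x\in C$. A system *respects dominance* if it always has a winner and never elects a dominated candidate.

Thus $q$ defeats $p$, and also does strictly better than $p$ against every third candidate.

### 2.2 Bribery and Control Problems

Let $C=\{p\}\cup Q$, where $Q=\{q_1,\dots,q_N\}$. A *goal* $\mathcal W$ specifies, for each $N$, a set of margin matrices on $C$. For a margin-based system, "$p$ is a winner" and "$p$ is the unique winner" are goals.

Let $M^*$ be the matrix of two votes that rank $p$ first and rank $Q$ in opposite orders. In $M^*$, candidate $p$ defeats everyone by two votes and all other contests are tied.

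**Definition 2.2.** A goal $\mathcal W$ is *selective* if, for all sufficiently large $N$:

1. $M^*\in\mathcal W$;
2. in every $M\in\mathcal W$, fewer than $N/4$ candidates dominate $p$.

We make no computability assumption on $\mathcal W$.

**Name:** $\mathcal W$-CCAV, $\mathcal W$-CCDV, and $\mathcal W$-bribery.
**Given:** The set $C$, a collection $V$ of votes, a nonnegative integer $k$, and, for CCAV, a collection $V'$ of unregistered votes.
**Question:** Can the election's matrix be brought into $\mathcal W$ by, respectively, adding at most $k$ votes from $V'$, deleting at most $k$ votes from $V$, or changing at most $k$ votes of $V$?

Votes are listed individually and have no weights or prices.

### 2.3 Reductions and Resistance

We reduce from the following NP-complete problem [GJ79].

**Name:** X3C.
**Given:** A set $R$ of $3\kappa$ elements and a family $\mathcal S$ of $k$ three-element subsets of $R$.
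**Question:** Does some subfamily contain each element exactly once?

We may assume that each element lies in some set, so $\kappa\le k$. We may also assume that $k$ exceeds any desired constant, since smaller instances can be solved by brute force.

In this paper, *resistance* means NP-hardness under polynomial-time **Turing** reductions. This is weaker than the many-one hardness used in [FHHR08], but it too excludes a polynomial-time algorithm unless P = NP.

## 3 Resistance to Bribery and Control

**Theorem 3.1.** *For every selective goal $\mathcal W$, each of $\mathcal W$-CCAV, $\mathcal W$-CCDV, and $\mathcal W$-bribery is NP-hard under polynomial-time Turing reductions, for both rational and irrational voters.*

Sections 3.1–3.3 develop the tools. Section 3.4 proves the control cases, and Section 3.5 proves the bribery case. Every vote we construct is rational. Of a bribed vote we use only that its entries have absolute value at most one, so the proofs cover both voter models.

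Fix an X3C instance and set

$$
b=3\kappa+3\le 6k,\qquad K=35k,\qquad \tau=10^4K^2,\qquad N=2k^{16},
$$

$$
U=\tau(\lceil\ln N\rceil+1),\qquad \varepsilon=\frac1{1000\,b^2\tau U}.
$$

All matrices will have polynomially bounded entries. The real quantities defined below can therefore be approximated to any inverse-polynomial accuracy in polynomial time. Each selection based on them leaves room for this rounding.

### 3.1 Padding Votes

For each ordered pair $(y,z)$ of distinct candidates, fix a vote that ranks $p$ exactly in the middle and $y$ immediately above $z$. Form a second vote by reversing it and then exchanging $y$ and $z$. The two votes together give $y$ a margin of $2$ over $z$ and tie all other contests.

Call these $2N(N+1)$ votes *padding votes*. Each ranks at least $N/2-1$ candidates below $p$.

**Lemma 3.2.** *Every margin matrix $M$ can be written as the sum of a nonempty collection of padding votes, in time polynomial in $N$ and $\|M\|$.*

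**Proof.** If the off-diagonal entries are odd, first subtract one padding vote. Then realize each entry with copies of the appropriate pair. For $M=0$, use the pairs for $(y,z)$ and $(z,y)$. ∎

### 3.2 Measuring Progress Toward Dominance

For a skew-symmetric matrix $M$ and $q,x\in Q$, let

$$
a_M(q,x)=M[q,x]-M[p,x].
$$

In particular, $a_M(q,q)=M[q,p]$. So $q$ dominates $p$ exactly when $\min_{x\in Q}a_M(q,x)>0$. We replace this minimum by

$$
\psi_q(M)=-\tau\ln\Big(\frac1N\sum_{x\in Q}e^{-a_M(q,x)/\tau}\Big),
$$

which satisfies

$$
\min_x a_M(q,x)\le\psi_q(M)\le\min_x a_M(q,x)+\tau\ln N. \tag{1}
$$

Let $\chi$ be the function with $\chi(0)=0$ whose derivative is continuous and

- equals $1$ on $(-\infty,-29U]$,
- rises linearly to $2$ on $[-29U,2U]$,
- falls linearly to $0$ on $[2U,3U]$, and
- equals $0$ thereafter.

Thus $\chi$ is nondecreasing and $2$-Lipschitz, $\chi\le6U$, and $2z\le\chi(z)\le z$ for $z\le0$. On $[-29U,2U]$ it is quadratic, with second derivative $1/(31U)$. Our potential is

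$$
\Phi(M)=\sum_{q\in Q}\chi(\psi_q(M))\le6UN.
$$

For a fixed $M$, define

$$
\omega(q,x)=\frac{e^{-a_M(q,x)/\tau}}{\sum_{y\in Q}e^{-a_M(q,y)/\tau}},
\qquad
w(q,x)=\chi'(\psi_q(M))\,\omega(q,x),
$$

and define the linear function

$$
g(H)=\sum_{q,x\in Q}w(q,x)\,a_H(q,x).
$$

Each row of $\omega$ sums to $1$, so each row of $w$ sums to at most $2$. Call $x$ *light* if $\sum_q w(q,x)\le9$.

**Lemma 3.3.** *For every skew-symmetric $H$,*

$$
|\Phi(M+H)-\Phi(M)|\le4N\|H\|, \tag{2}
$$

$$
\Phi(M+H)\ge\Phi(M)+g(H)-8N\|H\|^2/\tau. \tag{3}
$$

**Proof.** Put $h=\|H\|$ and $\delta_q=\psi_q(M+H)-\psi_q(M)$. Then

$$
\delta_q=-\tau\ln\sum_x\omega(q,x)e^{-a_H(q,x)/\tau}. \tag{4}
$$

Since $|a_H|\le2h$, we have $|\delta_q|\le2h$. This gives (2).

Hoeffding's lemma [Hoe63] states that $\ln\mathbb E e^Y\le\mathbb EY+\ell^2/8$ whenever $Y$ lies in an interval of length $\ell$. Applied to (4), it gives

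$$
\delta_q\ge\sum_x\omega(q,x)a_H(q,x)-2h^2/\tau.
$$

The slope of $\chi'$ is never below $-2/U$, so $\chi(z+\delta)\ge\chi(z)+\chi'(z)\delta-\delta^2/U$. Sum over $q$, using $0\le\chi'\le2$ and $U\ge\tau$, to obtain (3). ∎

Call $M$ *viable* if $\|M-M'\|\le2k$ for some $M'\in\mathcal W$. If $\psi_q(M)>U$, then (1) gives $\min_x a_M(q,x)>\tau>4k$, so $q$ dominates $p$ in $M'$. Selectivity therefore implies:

$$
\text{If }M\text{ is viable, fewer than }N/4\text{ candidates have }\psi_q(M)>U. \tag{5}
$$

The next lemma finds a vote that, as measured by $g$, hurts $p$ much more than any padding vote does.

**Lemma 3.4.** *Given a viable $M$, one can compute in polynomial time a vote $d=d(M)$ such that $g(d)\ge N/5$ and $g(d)-g(\pi)\ge N/5$ for every padding vote $\pi$.*

**Proof.** Consider a single vote $v$. For $x\ne q$, the value $a_v(q,x)$ is $2$ if $q>x>p$, is $-2$ if $p>x>q$, and is $0$ otherwise. The value $a_v(q,q)$ is $1$ if $q>p$ and $-1$ otherwise.

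Write a padding vote as $\pi=(F>p>L)$, where $F$ and $L$ are ordered lists. Consider the two votes

$$
L>F>p
\qquad\text{and}\qquad
\overleftarrow L>F>p,
$$

where $\overleftarrow L$ is $L$ reversed.

For $q\in F$, both votes have the same values $a(q,x)$ as $\pi$, and these values are nonnegative. For $q\in L$, the values of $\pi$ are nonpositive, while the average of the two new votes' values is at least $1$ for every $x$.

Hence the average of $g$ over the two new votes exceeds both $0$ and $g(\pi)$ by at least

$$
\sum_{q\in L}\chi'(\psi_q(M))\ge |L|-N/4\ge N/4-1,
$$

where we used (5). Form these two votes for every $\pi$. Among them all, choose $d$ to maximize $g$ up to an additive error of $1$. ∎

A matrix is *supported on* $A\subseteq Q$ if its $(x,y)$ entry is zero whenever $x,y\notin A$.

**Lemma 3.5.** *Let $M$ be viable, let $d=d(M)$, and let $A$ be a set of at most $6k$ light candidates. Suppose that*

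$$
H=jd-(\pi_1+\dots+\pi_i)+H_0,
$$

*where $1\le j\le2K$, $0\le i\le j$, the votes $\pi_1,\dots,\pi_i$ are padding votes, and $H_0$ is skew-symmetric and supported on $A$ with $\|H_0\|\le3K$. Then*

$$
\Phi(M+H)\ge\Phi(M)+jN/7.
$$

**Proof.** By Lemma 3.4, $g(H-H_0)\ge jN/5$.

The value $a_{H_0}(q,x)$ vanishes unless $q$ or $x$ lies in $A$. These rows and columns of $w$ have total weight at most $11|A|$. So $|g(H_0)|\le396kK\le N/100$.

Finally, $\|H\|\le7K$, so the error term in (3) is at most $N/25$. The total gain is at least $jN/5-N/20\ge jN/7$. ∎

### 3.3 Constructing Instances of Elections

Throughout this subsection, $B$ is a viable matrix with $\Phi(B)\ge-UN$. The quantities $\omega,w,g,d$ are taken at $B$. We first choose the candidates that will encode the X3C instance.

**Lemma 3.6.** *One can find in polynomial time a set $A$ of $b$ light candidates and a number $z_0\in[-28U,U]$ such that:*

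1. *$|\psi_q(B)-z_0|\le\varepsilon$ for each $q\in A$;*
2. *$\omega(q,x)\le\varepsilon$ for all distinct $q,x\in A$.*

**Proof.** Fewer than $N/4$ candidates have $\psi_q(B)>U$, by (5).

If a fraction $\varphi$ of the candidates have $\psi_q(B)<-28U$, then

$$
-UN\le\Phi(B)\le(6-28\varphi)UN,
$$

so $\varphi\le1/4$. The total weight of $w$ is at most $2N$, so at most $N/4$ of its columns have weight above $8$.

Thus at least $N/4$ candidates have column weight at most $8$ and satisfy $\psi_q(B)\in[-28U,U]$. By the pigeonhole principle, at least $N\varepsilon/(120U)$ of them have $\psi_q(B)$ within $\varepsilon/2$ of one point $z_0$ of a grid of spacing $\varepsilon$.

Join $q$ and $x$ by an edge if the computed value of $\omega(q,x)$ or $\omega(x,q)$ exceeds $\varepsilon/2$. With accuracy $\varepsilon/4$, each row of $\omega$ accounts for at most $4/\varepsilon$ edges. Every subgraph therefore has average degree at most $8/\varepsilon$. Greedy selection gives an independent set of size at least

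$$
N\varepsilon^2/(1080U).
$$

This exceeds $b$, because $bU/\varepsilon^2=O(k^{15}\ln^3k)$. Take $b$ of its members. ∎

**Construction 3.7.** Identify $A$ with $R\cup Z$, where $Z$ consists of three extra candidates. Let $X$ be the list of $C-A$ in the order of $d$. For each $S\in\mathcal S$, form two *pool votes*:

$$
\begin{aligned}
v_S &: \quad (R-S)>Z>X>S,\\
v'_S &: \quad (R-S)>S>X>Z.
\end{aligned}
$$

Subsets of $A$ are listed in a fixed order. Define the skew-symmetric matrix $T$ by starting from $\sum_{S\in\mathcal S}v'_S$ and adding

- $2\kappa$ to the margin of each member of $Z$ over each member of $X$,
- $2$ to the margin of each member of $X$ over each member of $R$, and
- $2$ to the margin of each member of $Z$ over each member of $R$.

Each pool vote differs from $d$ by a matrix supported on $A$, of norm at most $2$. Also, $\|T\|\le3k$, and $T-kd$ is supported on $A$ with norm at most $4k$.

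The primed votes ensure that all exact covers produce the same matrix. This matters because the goal may be sensitive to every margin.

**Lemma 3.8.**

1. *If an exact cover exists, then some $k$ pool votes sum to $T$.*
2. *Let $D$ consist of $k$ distinct pool votes. If $\{S:v_S\in D\}$ is not an exact cover, then*

$$
\Phi(B+T-M(D))\ge\Phi(B)+\frac1{20U}.
$$

**Proof.** For part 1, take $v_S$ for each set in the cover and $v'_S$ for each other set. Replacing $v'_S$ by $v_S$ adds $2$ to the margins of $Z$ over $X$, of $X$ over $S$, and of $Z$ over $S$. It changes nothing else. Summing over the cover gives exactly the additions that define $T$.

For part 2, let $H=T-M(D)$. This matrix is supported on $A$, and $\|H\|\le4k$. For $q\in A$, the entry $H[q,x]$ has the same value for all $x\in X$; call it $\Delta_q$.

Every pool vote ranks exactly three members of $A$ below $X$. The additions defining $T$ also cancel when summed over $A$, since $3\cdot2\kappa=3\kappa\cdot2$. Hence

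$$
\sum_{q\in A}\Delta_q=0.
$$

If $q\in R$ lies in $c_q$ of the sets $S$ with $v_S\in D$, then $\Delta_q=2(c_q-1)$. These sets are not an exact cover, so $\sum_q\Delta_q^2\ge4$.

For $q\in Q-A$, the rows of $q$ and $p$ in $H$ coincide. So $\psi_q$ does not change.

For $q\in A$, we have $a_H(q,x)=\Delta_q$ unless $x\in A-\{q\}$. For those exceptional $x$, we have $|a_H(q,x)-\Delta_q|\le12k\le\tau$ and $\omega(q,x)\le\varepsilon$. Equation (4) gives

$$
\psi_q(B+H)-\psi_q(B)
\ge\Delta_q-\tau\ln(1+2b\varepsilon)
\ge\Delta_q-2b\tau\varepsilon.
$$

Since $\chi$ is nondecreasing and $2$-Lipschitz, and $|\psi_q(B)-z_0|\le\varepsilon$, it follows that

$$
\Phi(B+H)-\Phi(B)
\ge\sum_{q\in A}\big(\chi(z_0+\Delta_q)-\chi(z_0)\big)-8b^2\tau\varepsilon.
$$

All these arguments of $\chi$ lie in $[-29U,2U]$, where $\chi$ is quadratic. The linear terms cancel, leaving

$$
\frac{\sum_q\Delta_q^2}{62U}-\frac1{125U}\ge\frac1{20U}.
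$$

∎

### 3.4 Control

**Proof of Theorem 3.1 for CCAV and CCDV.** The reduction proceeds in rounds. It maintains a matrix $B\in\mathcal W$ with $\Phi(B)\ge-UN$. Initially $B=M^*$, for which every $\psi_q$ equals $-2$.

In each round, apply Construction 3.7 to $B$. Then use Lemma 3.2 to build the following instance, with budget $k$.

- For CCDV, the election consists of the $2k$ pool votes and padding votes that bring the total to $B+T$.
- For CCAV, the registered votes are padding votes with total $B+T$. The unregistered votes are the reverses of the pool votes.

In both cases, a control action produces $B+T-M(D)$ for a collection $D$ of at most $k$ pool or padding votes. If an exact cover exists, the instance is positive by Lemma 3.8(1). So if the oracle answers no, reject.

Otherwise, find a successful action as follows. Query the current election with budget zero. If that answer is no, find one addition or deletion that leaves a positive instance with the budget reduced by one, and repeat.

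Let $B'=B+T-M(D)\in\mathcal W$ be the result, and let $r$ be the number of pool votes in $D$.

**Case 1: $r=k$.** If $\{S:v_S\in D\}$ is an exact cover, accept. Otherwise Lemma 3.8(2) gives $\Phi(B')\ge\Phi(B)+1/(20U)$.

**Case 2: $r<k$.** The difference $B'-B$ has the form required by Lemma 3.5, with $j=k-r$ and $\|H_0\|\le4k+2r\le3K$. Hence $\Phi(B')\ge\Phi(B)+N/7$.

If we have not accepted, replace $B$ by $B'$ and begin another round.

Every answer is correct: we accept only with a cover in hand, and reject only when none exists. Since $-UN\le\Phi\le6UN$, there are at most $140U^2N+1$ rounds. Each changes the entries of $B$ by at most $4k$, so all queries have polynomial size. ∎

### 3.5 Bribery

For bribery we cannot simply recover a successful action from the oracle. Indeed, if $\mathrm P\ne\mathrm{NP}\cap\mathrm{coNP}$, there are election systems for which bribery search does not reduce to decision [HHM20]. Our reduction never learns the briber's new votes. It only finds out which votes suffice to be bribed.

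**Proof of Theorem 3.1 for bribery.** Call a margin matrix $B$ *completable* if adding some $k$ votes to it gives a member of $\mathcal W$. Call an election *positive* if it is a yes-instance of bribery with budget $k$. Completable matrices are viable, as are the matrices of positive elections.

We maintain a completable $B$ with $\Phi(B)\ge-UN$. Initially, $B$ is $M^*$ minus $k$ copies of an arbitrary rational vote. By (1), its potential is at least $-(4k+4)N\ge-UN$.

In each round, build the same election as for CCDV. If an exact cover exists, this election is positive: change the $k$ votes summing to $T$ into votes that complete $B$. So if the oracle answers no, reject.

Otherwise, mark the $2k$ pool votes and fix one of them, $v$. Run the following loop, which keeps the election positive and keeps all unmarked votes padding votes.

1. While more than $k$ votes are marked, replace one marked vote by unmarked padding votes with the same total matrix. Use the oracle to choose a vote for which the election stays positive.
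2. Choose a *substitute*. If fewer than $K$ substitutions have been made in this round, it is $v$. Otherwise it is $d(M)$, where $M$ is the current election's matrix.
3. If some unmarked vote can be replaced by the substitute so that the election stays positive, make this substitution, mark the new vote, and return to step 1. Otherwise stop.

Step 1 is always possible. A successful bribery leaves some marked vote unchanged, and replacing that vote by others with the same total preserves the bribery's outcome.

Suppose the loop stops. Then no successful bribery changes an unmarked vote, since such a vote could have been replaced by any substitute. Exactly $k$ votes are marked; call their collection $D$. Therefore the total $B'$ of the unmarked votes is completable.

Step 1 never changes the election's matrix. Let $J$ be the number of substitutions, let $\pi_1,\pi_2,\dots$ be the padding votes they removed, and write $d=d(B)$.

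**Case 1: $J=0$.** Here $D$ consists of $k$ distinct pool votes, and $B'=B+T-M(D)$. If $D$ yields an exact cover, accept. Otherwise Lemma 3.8(2) shows that the potential rises by at least $1/(20U)$.

**Case 2: $1\le J\le K$.** All members of $D$ are pool votes, possibly repeated. We have

$$
B'-B=Jd-\sum_{i\le J}\pi_i+H_0,
$$

where

$$
H_0=(T-kd)-(M(D)-kd)+J(v-d).
$$

The matrix $H_0$ is supported on $A$, and $\|H_0\|\le6k+2K\le3K$. By Lemma 3.5, the potential rises by at least $N/7$.

**Case 3: the loop makes more than $K$ substitutions.** After the $K$th, the election's matrix is

$$
B+(k+K)d-\sum_{i\le K}\pi_i+\big((T-kd)+K(v-d)\big).
$$

By Lemma 3.5, its potential is at least $\Phi(B)+36kN/7$.

Each later substitution raises the potential of the election's matrix by at least $N/7$. This is Lemma 3.5 applied at that matrix, with $j=1$ and $A=\emptyset$. So the loop stops after at most $49U$ further substitutions.

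Subtracting the $k$ marked votes lowers the potential by at most $4kN$, by (2). Hence $\Phi(B')\ge\Phi(B)+kN$.

If we have not accepted, replace $B$ by $B'$ and repeat. As before, every answer is correct and there are at most $140U^2N+1$ rounds. Each round makes at most $K+49U$ substitutions. Each replacement in step 1 adds $O(N^2)$ votes. Thus the reduction runs in polynomial time. ∎

## 4 Consequences for Election Systems

In this section, "the three attacks" are constructive bribery, CCAV, and CCDV. Resistance is meant in the sense of Section 2.3, and holds in both voter models.

### 4.1 Systems That Respect Dominance

**Theorem 4.1.** *Every margin-based system that respects dominance resists the three attacks, in both the unique-winner and the nonunique-winner model.*

**Proof.** In $M^*$, candidate $p$ dominates everyone else and is therefore the unique winner. Whenever $p$ wins, nobody dominates $p$. So both goals are selective, and Theorem 3.1 applies. ∎

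The hypothesis is usually easy to check. Suppose $q$ dominates $p$.

- Candidate $q$ has a strictly higher Borda, maximin, and Copeland$^\alpha$ score than $p$, for every $0\le\alpha\le1$.
- The Borda comparison persists when other candidates are removed, and $p$ is not a Condorcet winner. This handles the systems of Nanson, Baldwin, and Black.
- Candidate $q$ defeats $p$ and every candidate that $p$ defeats or ties. This handles every tournament solution contained in the uncovered set, under any margin-based resolution of pairwise ties.

The hypothesis also survives any margin-based tie-breaking among winners.

### 4.2 Classical Axioms

A system is *Pareto-optimal* if it never elects a candidate to whom all voters prefer one fixed other candidate.

**Corollary 4.2.** *Every Pareto-optimal majoritarian system that always has a winner resists the three attacks, in both winner models.*

**Proof.** We show that the system respects dominance. The link between covering and Pareto optimality is known [BGH16]; we include the short argument.

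Let $q$ dominate $p$. We build an election with the same margin signs in which every voter prefers $q$ to $p$.

Treat $q>p$ as a single block. McGarvey's pairs of votes can then change the margin between two other candidates by $\pm2$. They can also change both the margin of $q$ over $x$ and that of $p$ over $x$ by the same amount $\pm2$.

A further pair is $q>x>p>L$ and $\overleftarrow L>q>x>p$, where $L$ lists the remaining candidates. It raises the first of those two margins by $2$ and lowers the second by $2$. Each of these pairs also raises the margin of $q$ over $p$, and changes nothing else.

If $s\ge t$ are the required signs of the margins of $q$ and $p$ over $x$, these pairs realize the values $4s$ and $4t$. Add two opposite orders of the block and the other candidates, so that the election is nonempty. Pareto optimality excludes $p$ in this election. Since the system is majoritarian, it excludes $p$ in the original one. ∎

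A system is *neutral* if renaming candidates renames the winners accordingly. It is *unanimous* if a candidate ranked first by everyone is the unique winner. It is *monotone for unique winners* if a unique winner remains one after moving up one position in a vote.

**Corollary 4.3.** *Every neutral, unanimous, margin-based system that is monotone for unique winners resists the three attacks in the unique-winner model.*

**Proof.** Unanimity gives the first condition of selectivity. For the second, suppose that $p$ is the unique winner although $q$ dominates $p$.

We can raise any margin $M[p,x]$ by $2$ while keeping $p$ the unique winner. To do so, add two opposite votes, one of which has $x$ immediately above $p$, and then move $p$ above $x$ in that vote.

Raise $M[p,x]$ to $M[q,x]$ for every third candidate $x$. Then raise $M[p,q]$ to $0$ or $-1$, according to parity.

In the first case, exchanging $p$ and $q$ preserves the matrix, which contradicts neutrality. In the second, one more raise of $M[p,q]$ has the same effect as exchanging $p$ and $q$. Monotonicity then makes $p$ the unique winner, while neutrality makes $q$ the unique winner. ∎

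### 4.3 Extended Control

The extended control of [FHHR08] allows goals other than victory. Because a selective goal may permit many candidates to dominate $p$, Theorem 3.1 applies to such goals too.

**Corollary 4.4.** *Consider any margin-based method that ranks the $N+1$ candidates linearly and places each candidate above those it dominates. For any function $r$ with $1\le r(N)\le N/4$ for large $N$, bringing $p$ into the first $r(N)$ positions by any of the three attacks is NP-hard under Turing reductions.*

**Proof.** Candidate $p$ is first in $M^*$. If $p$ is among the first $r(N)$ candidates, at most $r(N)-1$ candidates dominate $p$. So the goal is selective. ∎

### 4.4 Limits of the Theorems

**The margin-based assumption cannot be dropped from Corollary 4.3.** Plurality satisfies its other hypotheses, yet all three attacks on plurality are in P [BTT92, FHH09].

**Some condition such as dominance is needed in Theorem 4.1.** Consider the margin-based system that elects every candidate with at least the average Borda score. Candidate $p$ is a winner exactly when $\sum_xM[p,x]\ge0$. This is a single linear inequality, so all three attacks can be solved greedily in the nonunique-winner model. The same example shows that "fewer than $N/4$" in Definition 2.2 cannot be replaced by "fewer than $N$."

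**Theorem 4.1 does not extend to destructive attacks.** For Borda, the attacker can try each rival and greedily maximize that rival's lead over $p$.

**It does not extend to microbribery or to unlimited addition of candidates.** For Llull elections, constructive control by adding an unlimited number of candidates is in P, as is constructive microbribery of irrational voters [FHHR08].

## 5 Conclusions

We have shown that resistance to constructive bribery, voter addition, and voter deletion does not depend on the details of Llull's or Copeland's scoring. Under Turing reductions, it holds for every margin-based system that respects dominance.

Three questions remain open. Can the reductions be made many-one when winners are computable in polynomial time? Can Pareto optimality replace dominance for all margin-based systems, as it can for majoritarian ones? Is there a comparable theorem for control by partition of voters?
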